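# HoldBack: Bounded Reordering of Markov Chains and the Limits of Quickest Misinformation Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** QuickStop separates misinformation from news by testing between two Markov chains of retweet types, so part of its evidence lies in the order of the retweets. This paper asks when a spreader can erase all of the evidence by moving each retweet a bounded number of positions. We prove that one positive Markov chain can be rearranged in this way into another, exactly in law, if and only if their transition matrices have the same principal minors. In particular, every positive chain can be locally shuffled into its time reversal. Our algorithm, HoldBack, works online and extends to hidden Markov sources. Its displacement is polynomial in the reciprocal of the smallest transition probability. We also show that reversing almost any $C$-state chain online requires holding at least $C-2$ retweets, and that this number suffices on an open set of chains.

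## 1 Introduction

Misinformation does its damage quickly, so a platform has to recognize it from few observations. Wei, Kang, Wang and Ying [1] assign each retweet one of finitely many types and model the sequence of types as a Markov chain, with one transition matrix for news and another for misinformation. Their algorithm, QuickStop, minimizes the sum of an error cost and a propagation cost.

The Markov model draws evidence from which type follows which. A coordinated campaign can change this cheaply: without recruiting an account or giving up a retweet, it can ask some accounts to wait. This raises the following question.

> When can one Markov chain be turned into another by moving every symbol a bounded distance?

Equal type frequencies are necessary, but they do not suffice. One might even expect the two chains to be forced to coincide, since the displacement bound must hold on every trajectory and the output law must be exact. The answer lies between these two guesses. We make three contributions.

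- **Characterization:** Two positive Markov chains are bounded rearrangements of one another exactly when their transition matrices have the same principal minors. For positive hidden Markov sources, the complete invariant is the growth rate of the generating function of the type counts (Theorem 1).

- **Algorithm and Analysis:** HoldBack performs the rearrangement online, with displacement polynomial in $1/\alpha$, where $\alpha$ is the smallest transition probability. Displacement of order $1/\alpha$ can be necessary. For time reversal we also prove a sharp generic lower bound of $C-2$ on the number of retweets held (Theorem 2).

- **Detection:** If the principal minors agree, bounded delays make every detector as bad as guessing. If they differ, the minimax cost keeps its usual order under every delay bound (Theorem 3).

To our knowledge, exact bounded rearrangement of Markov chains has not been characterized before. The closest work, on finite equivalence of Markov chains and on privacy with a battery, is reviewed in Section 6.

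## 2 Model and Problem Statement

Retweet types lie in $\mathcal Z=\{0,\dots,C-1\}$, where $C\ge2$. A *source* consists of a finite stochastic matrix $P$ with positive entries and a map $f$ from its states onto $\mathcal Z$. It emits $Z_t=f(S_t)$, where $(S_t)_{t\in\mathbb Z}$ is the stationary chain with matrix $P$. We name a source by its matrix and write $f$ for the label map of any source.

A source is *Markov* if $f$ is the identity, which is the transition model of [1]. General sources also cover Markov chains observed with independent classification errors. The time reversal of a Markov source with stationary law $p$ is $P^*(y,z)=p_zP(z,y)/p_y$.

A *$D$-rearrangement* of $Z$ is a process $Y_t=Z_{\sigma(t)}$, where $\sigma$ is a random bijection of $\mathbb Z$ such that, almost surely,
$$|\sigma(t)-t|\le D\quad\text{for all }t.$$
The bijection may depend on the whole trajectory and on additional randomness.

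In the detection problem, the platform observes a sequence from time 1 on.

- $H_0$ (news, prior $\pi_0>0$): the sequence comes from a Markov source $P_0$.
- $H_1$ (misinformation, prior $\pi_1>0$): it is a $D$-rearrangement $Y$ of a Markov source $P_1$, chosen by the spreader.

A detector is a stopping time $T\ge1$ with a decision $\delta$. With the positive error costs $c_{\rm I},c_{\rm II}$ and the propagation cost $c$ of [1], the minimax cost is
$$R_D(c)=\inf_{T,\delta}\ \sup_Y\Big\{\pi_0c_{\rm I}\Pr\nolimits_0(\delta=1)+\pi_1c_{\rm II}\Pr\nolimits_Y(\delta=0)+\pi_1c\,\mathbb E_YT\Big\}.$$

**Notation.** A multiset of types is a vector $w\in\mathbb N^C$ of size $|w|$, and $e_z$ is a unit vector. The multiset of types in a word $s$ is $\#s$. For $x=(x_z)_{z\in\mathcal Z}$, put $x^w=\prod_zx_z^{w_z}$, and let $g[w]$ be the coefficient of $x^w$ in $g$. The all-ones vector is $\mathbf 1$. For a source $P$, define
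$$X_P=\operatorname{diag}(x_{f(s)}),\qquad \lambda_P(x)=\text{the spectral radius of }PX_P.$$
By the Perron–Frobenius theorem, for $x>0$,
$$\lambda_P(x)=\lim_{n\to\infty}\big(\mathbb E\,x^{\#(Z_1\cdots Z_n)}\big)^{1/n}.\tag{1}$$

## 3 A Polynomial Approach to Bounded Reordering

Two natural attempts at time reversal fail. Reversing each excursion from a fixed state gives the correct law, but the displacement is unbounded.

Permuting within fixed blocks of length $n$ never turns a Markov source $P$ into a different Markov source $Q$. Indeed, an output block is constant exactly when the input block is, so $P(y,z)P(z,z)^{n-1}=Q(y,z)Q(z,z)^{n-1}$ for all $y,z$. This forces $P=Q$.

Carrying retweets from each block into the next removes this obstacle.

**Theorem 1.** *Let $P$ and $Q$ be sources with all transition probabilities at least $\alpha$. The following are equivalent.*

*(a) For some finite $D$, a $D$-rearrangement of the source $P$ has the law of the source $Q$.*

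*(b) $\lambda_P(x)=\lambda_Q(x)$ for all $x>0$.*

*For Markov sources, these are also equivalent to the following.*

*(c) The principal submatrices satisfy $\det P_S=\det Q_S$ for every $S\subseteq\mathcal Z$.*

*When (b) holds, HoldBack achieves (a) with $D=O(\alpha^{-60})$, where the constant is absolute. It chooses $Y_t$ without reading the input states beyond $S_{t+D}$.* □

The proof is in Appendix A.1. Since $P^*$ is diagonally similar to $P^{\mathsf T}$, condition (c) holds for $Q=P^*$. Thus **every positive Markov chain can be turned into its time reversal by moving each symbol a bounded distance**.

For almost every $P$, time reversal is the only other Markov chain that can be reached. Suppose no partition of the states into two sets of size at least two makes both off-diagonal blocks of $P$ have rank one. Then every matrix with the same principal minors is diagonally similar to $P$ or $P^{\mathsf T}$ [15, 16], so (c) means $Q\in\{P,P^*\}$.

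We next ask how many retweets must be held at once. A *buffer-$B$ scheduler* starts with a random multiset of $B$ retweets, which may be correlated with $Z_0$. At step $t\ge1$ it receives $Z_t$ and publishes one of its $B+1$ retweets. It may randomize, and given its whole past, $Z_{t+1}$ has law $P(Z_t,\cdot)$. Let $B^*(P)$ be the least $B$ for which the published types can form a Markov chain with matrix $P^*$.

**Theorem 2.** *Let $C\ge3$. Then $B^*(P)$ is finite for every Markov source $P$, and the following hold.*

*(i) Suppose $R=P^{-1}$ exists, has nonzero off-diagonal entries, and satisfies $R_{ij}R_{jk}R_{ki}\ne R_{ik}R_{kj}R_{ji}$ for all distinct $i,j,k$. Then $B^*(P)\ge C-2$. These hypotheses hold on an open set of full measure.*

*(ii) $B^*(P)=C-2$ on a nonempty open set of transition matrices.* □

The proof is in Appendix A.2. For the four types used in [1], one held retweet is almost never enough, while two suffice on an open set.

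Theorem 1 also determines when quickest detection survives reordering.

**Theorem 3.** *Let $P_0$ and $P_1$ be Markov sources.*

*(i) If their principal minors agree and $D$ is at least the bound in Theorem 1, then*
$$R_D(c)=\min\{\pi_0c_{\rm I},\pi_1c_{\rm II}\}+\pi_1c.$$

*(ii) Otherwise, for every fixed $D$, we have $R_D(c)=\Theta(c\log(1/c))$ as $c\to0$.* □

The proof is in Appendix A.3. In case (i), it is optimal to stop at once and ignore the observation.

## 4 HoldBack: The Reordering Algorithm

HoldBack works in rounds. Each round takes in $L$ retweets, publishes $L$, and carries $B$ over. Its state is $(a,w,b)$, where $a$ is the last state of the output chain, $w$ is the multiset held, and $b$ is the next input state. Put
$$M=QX_Q,\qquad N=X_PP.$$
The algorithm has two components.

- **An invariant law for the buffer.** We find a matrix $G$ of homogeneous polynomials of degree $B$, with positive coefficients, such that
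$$MG=GN,\qquad G(\mathbf 1)\mathbf 1=\mathbf 1.\tag{2}$$
Given the output states so far, $(w,b)$ will always have law $G_{ab}[w]$. This makes the output exact.

- **A flushing coupling.** A bounded buffer alone may hold an individual retweet for arbitrarily long. We couple the old and new buffer contents so that every held retweet is published in the next round.

**Algorithm 1: HoldBack-Design (offline).**

1. Let $\ell(t,x)$ be the least common multiple of $\det(tI-M)$ and $\det(tI-N)$, monic in $t$. Put $\chi(x)=\ell(1,x)$. For Markov sources satisfying (c), this is $\det(I-M)$.
2. Let $H_m$ be the homogeneous part of degree $m$ of the power series
$$H=\chi\cdot(I-M)^{-1}\mathbf 1\mathbf 1^{\mathsf T}(I-N)^{-1}.\tag{3}$$
3. Let $G$ be $(\sum_zx_z)^{B-m}H_m$, rescaled to satisfy (2), with $m$ and $B$ as in Appendix A.1. Put $L=\lceil24B^2\alpha^{-4}\rceil$.

**Algorithm 2: HoldBack-Release (online, one round).**

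1. Read the input states $s_1=b,s_2,\dots,s_L$ and the following state $b'$. Put $V=w+\#s$.
2. For the current $a,b',V$, define two probability laws:
$$\begin{aligned}\mu(\tilde w,\tilde s)&\propto G_{a\tilde s_1}[\tilde w]\,P(\tilde s_1,\tilde s_2)\cdots P(\tilde s_L,b')&&\text{on }\tilde w+\#\tilde s=V,\\ \nu(r,w')&\propto Q(a,r_1)\cdots Q(r_{L-1},r_L)\,G_{r_Lb'}[w']&&\text{on }\#r+w'=V.\end{aligned}$$
3. Call a type $z$ *rare* if $V_z<2B$, and call a multiset *bad* if it contains a rare type. Put $\bar\mu=\mu(\tilde w\text{ is bad})$ and $\bar\nu=\nu(w'\text{ is bad})$.
4. If $w$ is bad, decide that $w'$ is not bad. Otherwise decide that $w'$ is bad with probability $\bar\nu/(1-\bar\mu)$. Draw $(r,w')$ from $\nu$ conditioned on this decision.
5. Publish retweets of types $f(r_1),\dots,f(r_L)$, oldest first within each type. The new state is $(r_L,w',b')$.

In the stationary version, $a$ has the stationary law of $Q$, and $(w,b)$ has law $G_{ab}[w]$ given $a$. A spreader with an empty buffer can obtain such a pair by rejection sampling on batches of $B+1$ inputs, publishing rejected batches unchanged.

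### 4.1 Computational and Memory Complexities

The online part stores $O(L)$ retweets. Each entry of $M^iG$ and $GN^i$, for $i\le L$, has at most $(L+B+1)^{C-1}$ coefficients. Dynamic programming on these arrays, with bad and non-bad coefficients of $G$ treated separately, computes $\bar\mu$ and $\bar\nu$ and performs the draw. For Markov sources with fixed $C$, both parts therefore use polynomially many arithmetic operations in $1/\alpha$.

## 5 Examples

**One held retweet.** Take types modulo 3. Let misinformation take steps $0,+1,-1$ with probabilities $\frac17,\frac47,\frac27$, and let news take them with probabilities $\frac17,\frac27,\frac47$. Without reordering, QuickStop gains $\frac27\log2$ nats per retweet on average.

Let $y$ be the last published type, $h$ the held type and $z$ the arriving type. If $z=h+1$, publish the arrival with probability $\frac19$ when $h=y-1$, and with probability $\frac12$ otherwise. In all remaining cases, publish the held retweet and keep the arrival.

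Suppose that, given the output, the pair (last arrival, held type) equals
$$(y,y),\quad(y,y-1),\quad(y+1,y+1),\quad(y-1,y-1)$$
with probabilities $(1,1,2,2)/6$. For the next output $y'=y,\ y+1,\ y-1$, the four corresponding pairs then have joint probabilities $(1,1,2,2)/42$ multiplied by $1,2,4$, respectively. The conditional law is preserved, and the output is exactly news.

**The Weibo matrices.** The matrices fitted in [1] have $P_0(0,0)=0.828$ and $P_1(0,0)=0.163$. They fall under Theorem 3(ii), so no bounded reordering disguises this model exactly.

**Displacement of order $1/\alpha$ can be necessary.** For $\alpha\le1/4$, let $P$ take steps $0,+1,-1$ modulo 3 with probabilities $1-3\alpha,\ 2\alpha,\ \alpha$. Let $Y$ be a $D$-rearrangement with law $P^*$, so that $D\ge1$. If $Z$ equals 0 on $[-D,D]$ and 1 on $[9D,11D]$, then $Y_0=0$ and $Y_{10D}=1$.

Bound the first event from below by paths with one jump. Bound the second from above by paths with one upward jump or at least two jumps. This gives
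$$16D\alpha\,(1-36D\alpha)\le10D\alpha+450(D\alpha)^2.$$
Hence $D\ge1/(171\alpha)$.

**Positivity cannot be dropped.** Let $P$ take steps $0,+1$ modulo 4 with equal probabilities. Its reversal has the same principal minors. The input word $(0^n1^n2^n3)^k$ has positive probability, and for $n=2D+1$ any $D$-rearrangement agrees with it at the center of each long run.

The reversed chain must visit 3 to get from 0 to 1, and again to get from 1 to 2. It therefore needs $2k$ symbols of type 3 in this window, while at most $k+2D$ are available. This is impossible for $k>2D$.

## 6 Related Work

The model of [1] has been extended to richer spreading models on graphs [2] and to several classes of misinformation [3]. In adversarial hypothesis testing [4, 5], an adversary chooses each conditional law from a given convex set. Our spreader instead has to publish the symbols it actually receives, and the difficulty is to determine which laws it can produce.

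Buffers that permute symbols are classical in information theory [6]. Li, Khisti and Mahajan [7] hide an i.i.d. demand with a battery, using a policy that keeps the conditional law of the charge invariant. Their output has the same law as their input. We use this invariance idea, which goes back to the intertwinings of Rogers and Pitman [8] and Diaconis and Fill [9], to produce a different law.

Equations such as (2), with nonnegative polynomial matrices, are central to the theory of finite equivalence of Markov chains developed by Parry, Tuncel and Marcus [10–12]. That theory compares chains through finite-to-one codes. Its analogue of $\lambda_P$, the beta function, is not a complete invariant [11]. The qualitative part of our Lemma 1 is in the spirit of the positivity results in [12]. Its last step uses Pólya's multiplier and coefficient formula [13], as in [14]. We estimate that formula through derivatives to obtain a polynomial degree bound.

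Matrices with equal principal minors are classified in [15–17]. Pemmasani [18] relates principal minors and time reversal to the information contained in the occupation law of a continuous-time chain. That result concerns equality of laws, whereas Theorem 1 constructs a pathwise matching with a deterministic displacement bound.

## 7 Conclusions

Bounded reordering of a positive Markov chain preserves its principal minors, and any two positive chains that share them can be converted into one another online. This determines when local delays can make QuickStop's two hypotheses indistinguishable.

Two questions remain open. We have shown only that the worst-case displacement lies between orders $\alpha^{-1}$ and $\alpha^{-60}$. We also have no characterization for chains with forbidden transitions.

## A Appendices

### A.1 Proof of Theorem 1

**(a) implies (b).** A $D$-rearrangement changes the count of each type in any interval by at most $2D$. It therefore changes the expectation in (1) by a factor bounded independently of $n$.

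**(b) is equivalent to (c) for Markov sources.** We have
$$\det(tI-PX_P)=\sum_S(-1)^{|S|}t^{C-|S|}\det P_S\prod_{z\in S}x_z,$$
so (c) implies (b). Conversely, (b) extends to $x\ge0$ by continuity. Taking $x$ to be the indicator of $S$ shows that $P_S$ and $Q_S$ share an eigenvalue. By induction on $|S|$, their characteristic polynomials differ at most in the constant term. The common root forces these terms to agree too.

**(b) implies (a).** Assume (b). Note that $\alpha\le1/2$, and that $C$ and the sizes of both state spaces are at most $1/\alpha$. All implied constants below are absolute.

**Lemma 1.** *For suitable $m=O(\alpha^{-3})$ and $B=O(\alpha^{-28})$, the matrix $G$ of Algorithm 1 satisfies (2). Moreover, $G_{ab}[w]>0$ whenever $|w|=B$, and if $w_z\ge1$, then*
$$G_{ab}[w-e_z+e_{z'}]\ge\frac{G_{ab}[w]}{3B}.\tag{4}$$

*Proof.* Let $\Delta=\{x\ge0:\sum_zx_z=1\}$ and write $\lambda=\lambda_P(x)=\lambda_Q(x)$. Matrix norms are maximum absolute row sums.

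*Step 1: a spectral gap on the closed simplex.* Fix $x\in\Delta$, and let $A$ be $M(x)$ or $N(x)^{\mathsf T}$. In both cases $A_{ab}=k_{ab}x_{f(b)}$ with $k_{ab}\in[\alpha,1]$. Row sums are at least $\alpha$, so $\lambda\ge\alpha$.

A nonnegative eigenvector $v$ for $\lambda$ satisfies $\lambda v_a=\sum_bk_{ab}x_{f(b)}v_b$. Hence it is positive, with all ratios $v_a/v_{a'}\ge\alpha$. Every row of the stochastic matrix $(A_{ab}v_b/(\lambda v_a))$ dominates $\alpha$ times the probability vector proportional to $(x_{f(b)}v_b)_b$. Doeblin's bound gives
$$\|A^n-\lambda^n\Pi\|\le2\alpha^{-1}(1-\alpha)^n\lambda^n\qquad(n\ge0),\tag{5}$$
where $\Pi$ is nonnegative, has rank one, and has row sums in $[\alpha,1/\alpha]$. In particular, $\lambda$ is simple and the other eigenvalues have modulus at most $(1-\alpha)\lambda$.

*Step 2: a solution with signed coefficients.* Let $h(t,x)$ be the monic greatest common divisor of the two characteristic polynomials over $\mathbb R(x)$. By Gauss's lemma, $h$ and $\ell$ are polynomials in $(t,x)$. They are homogeneous because they divide homogeneous polynomials.

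Bézout's identity shows that $h(\lambda(x),x)=0$ for $x>0$ outside the zero set of a nonzero polynomial. By continuity this holds for all $x\ge0$. Consequently, on $\Delta$, the root $\lambda$ of $\ell=\det(tI-M)\det(tI-N)/h$ is simple. With $d=\deg\ell\le2/\alpha$, we can write
$$\chi(tx)=(1-t\lambda)\prod_{i=1}^{d-1}(1-t\theta_i),\qquad|\theta_i|\le(1-\alpha)\lambda.\tag{6}$$
Nonreal $\theta_i$ occur in conjugate pairs, so $\beta=\prod_i(1-\theta_i/\lambda)$ is real and at least $\alpha^d$.

Both $\det(I-M)$ and $\det(I-N)$ divide $\chi$. By (3) and Cramer's rule, $(I-M)H$ and $H(I-N)$ are therefore polynomial matrices of degree less than $d$. Comparing homogeneous parts gives
$$MH_m=H_{m+1}=H_mN\qquad(m\ge d).\tag{7}$$

*Step 3: positive values and derivative bounds.* Let $m=\lceil K\alpha^{-3}\rceil$ for a large absolute constant $K$, and let $g=(H_m)_{ab}$. We claim that, for some $\Gamma=O(\alpha^{-14})$ with $\Gamma\ge m$,
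$$g(x)>0\quad\text{and}\quad|\partial^jg(x)|\le\Gamma^{|j|}g(x)\qquad(x\in\Delta,\ j\in\mathbb N^C).\tag{8}$$

Fix $x\in\Delta$ and consider the region
$$U=\{t\in\mathbb C:\ |t\lambda|\le1+\alpha/2,\ \ |1-t\lambda|\ge1/m\}.$$
By (5), on $U$ we have
$$(I-tA)^{-1}=\frac{\Pi}{1-t\lambda}+\sum_{n\ge0}t^n(A^n-\lambda^n\Pi),\tag{9}$$
and its norm is at most $m/\alpha+4/\alpha^2\le2m/\alpha$.

Put $\rho=\alpha^3/(8m)$, and let $x'\in\mathbb C^C$ satisfy $\|x'-x\|_\infty\le\rho$. For $t\in U$ we have $\|tA(x')-tA(x)\|\le\alpha/(4m)$. Thus $\|(I-tA(x'))^{-1}\|\le4m/\alpha$ for both choices of $A$, and in particular $\chi(tx')\ne0$.

Now suppose $\|x'-x\|_\infty\le\rho/d$. The polynomial $u\mapsto\chi(tx+ut(x'-x))$ has degree at most $d$ and no zero in $|u|\le d$. Factoring it gives $|\chi(tx')|\le e|\chi(tx)|$. Hence
$$|H_{ab}(tx')|\le e\,(4m/\alpha)^2\,|\chi(tx)|\qquad(t\in U).\tag{10}$$

The number $g(x')$ is the coefficient of $t^m$ in $H_{ab}(tx')$, so
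$$g(x')=\frac1{2\pi i}\oint_{\partial U}H_{ab}(tx')\,t^{-m-1}\,dt.$$
We estimate the two boundary circles separately.

On the outer circle, $|\chi(tx)|\le3^d\le(3/\alpha)^d\beta$. Since $d\le2/\alpha$ and $K$ is large, its contribution has modulus at most
$$e(4m/\alpha)^2(3/\alpha)^d(1+\alpha/2)^{-m}\beta\lambda^m\le\tfrac12\alpha^2\beta\lambda^m.$$

On the inner circle, (6) gives $|\chi(tx)|\le m^{-1}\beta(1+1/(m\alpha))^d\le e\beta/m$. Its radius is $1/(m\lambda)$, so by (10) its contribution is $O(\alpha^{-2}\beta\lambda^m)$.

When $x'=x$, equations (6) and (9) show that the inner circle encloses one simple pole. Its contribution is $\beta\lambda^m$ times a row sum of each of the two matrices $\Pi$, and is therefore at least $\alpha^2\beta\lambda^m$.

We conclude that $g(x)\ge\frac12\alpha^2\beta\lambda^m$, and that $|g(x')|=O(\alpha^{-4})g(x)$ on the polydisc of radius $\rho/d$. Derivatives of order above $m$ vanish, and $j!\le m^{|j|}$ for the others. Cauchy's inequalities now give (8) with $\Gamma=O(\alpha^{-4}md/\rho)=O(\alpha^{-14})$.

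*Step 4: positive coefficients.* Let $B=\lceil4\Gamma^2\rceil$ and $|w|=B$. Write $(w)_j=\prod_zw_z(w_z-1)\cdots(w_z-j_z+1)$. The coefficient of $x^w$ in $(\sum_zx_z)^{B-m}g$ is $(B-m)!/w!$ times
$$\sum_jg[j]\,(w)_j=\Big[\prod_z(1+\partial_z)^{w_z}g\Big](0)=\Big[\prod_z\big((1+\partial_z)e^{-\partial_z}\big)^{w_z}g\Big](w).\tag{11}$$
The second equality is Taylor's formula.

By homogeneity and (8), $|\partial^jg(w)|\le u^{|j|}g(w)$, where $u=\Gamma/B\le1$. Replacing the Taylor coefficients of $(1+u)e^{-u}$ by their absolute values gives
$$1+\sum_{i\ge2}\frac{i-1}{i!}u^i\le1+u^2.$$
Thus (11) differs from $g(w)$ by at most
$$\big((1+u^2)^B-1\big)g(w)\le(e^{1/4}-1)g(w)<g(w)/3.$$
Every coefficient is therefore positive.

Taylor's formula also gives $g(w-e_z+e_{z'})\ge(2-e^{2u})g(w)\ge\frac23g(w)$. For $z'\ne z$, the ratio of the two coefficients in (4) is then at least
$$\frac{w_z}{w_{z'}+1}\cdot\frac{2/3}{4/3}\cdot\frac23\ge\frac1{3B}.$$

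Finally, (7) gives $MG=GN$. At $x=\mathbf 1$ this shows that the positive vector $G(\mathbf 1)\mathbf 1$ is fixed by $Q$. It is therefore constant, and one rescaling gives (2). □

**Lemma 2.** *In Algorithm 2, $\bar\mu\le1/2$ and $\bar\nu\le1/2$.*

*Proof.* Fix a rare type $z$ and an input state $s^\circ$ of that type. Consider a configuration $(\tilde w,\tilde s)$ with $\tilde w_z\ge1$. At least $L-2B\ge L/2$ positions $i\ge2$ carry a type $z'\ne z$.

At any such position, replace $\tilde s_i$ by $s^\circ$ and replace $\tilde w$ by $\tilde w-e_z+e_{z'}$. This preserves $V$. It changes two transition factors and one coefficient of $G$, so by (4) it multiplies the weight by at least $\alpha^2/(3B)$.

A given configuration results from at most $2B/\alpha$ such replacements: there are fewer than $2B$ choices for the position and at most $1/\alpha$ for the previous state. Double counting gives
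$$\mu(\tilde w_z\ge1)\cdot\frac L2\cdot\frac{\alpha^2}{3B}\le\frac{2B}\alpha.$$
Summing over at most $1/\alpha$ rare types yields $\bar\mu\le12B^2/(\alpha^4L)\le1/2$. The proof for $\nu$ is the same, using positions $i\le L-1$. □

Hence $\bar\nu/(1-\bar\mu)\le1$, and Algorithm 2 is well defined.

*The output is exact.* Suppose that, given the output states so far, $(w,b)$ has law $G_{ab}[w]$. Under the same conditioning, the probability of $(V,b')$ is
$$(GN^L)_{ab'}[V]=(M^LG)_{ab'}[V].$$
These two numbers are the normalizing constants of $\mu$ and $\nu$.

Given also $(V,b')$, the pair $(w,s)$ has law $\mu$. Step 4 of Algorithm 2 thus makes $w'$ bad with probability exactly $\bar\nu$, so $(r,w')$ has law $\nu$. Given the earlier output alone, $(r,w',b')$ therefore has law
$$Q(a,r_1)\cdots Q(r_{L-1},r_L)\,G_{r_Lb'}[w'].$$
By (2), the word $r$ continues the $Q$-chain and the conditional law of the buffer is restored.

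Start with $a$ distributed as the stationary law $q$ of $Q$. Then the sequence of rounds is stationary, so it extends to all integer times. The state $b$ has law $qG(\mathbf 1)$, which is stationary for $P$ by (2). The input and output are thus the two stationary sources.

*The displacement is bounded.* The multisets $w$ and $w'$ are never both bad. For a rare type $z$, one of $w_z,w'_z$ is therefore zero, so $w_z+w'_z\le V_z$. For any other type, $w_z+w'_z\le2B\le V_z$. Hence
$$w\le V-w'=\#r,$$
and every held retweet is published in the current round.

Each retweet is thus published exactly once, in its own round or the next. This defines a bijection with displacement less than $2L=O(\alpha^{-60})$. The algorithm reads at most $L$ positions ahead of the position it fills. □

### A.2 Proof of Theorem 2

Put $Q=P^*$, $X=\operatorname{diag}(x)$, $A=PX$ and $A'=QX$. The matrices $A$ and $A'$ have the same characteristic polynomial.

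**From a polynomial matrix to a scheduler.** Suppose $F\ne0$ is homogeneous of degree $B$, has nonnegative coefficients, and satisfies
$$A'F=FA.\tag{12}$$
As before, rescale so that $F(\mathbf 1)\mathbf 1=\mathbf 1$. Start from any $y$, with $(Z_0,W_0)=(z,w)$ drawn from $F_{yz}[w]$, where $W_t$ denotes the buffer after step $t$.

When the last output is $y$, the arrival is $z$ and the available multiset is $V$, publish $y'$ with probability proportional to $Q(y,y')F_{y'z}[V-e_{y'}]$. By (12), the normalizing constant is $(FA)_{yz}[V]$, the conditional probability of $(z,V)$. Induction shows that the output is a $Q$-chain and that $(Z_t,W_t)$ has conditional law $F_{Y_t,z}[w]$.

The matrix $F=GX$, with $G$ from Lemma 1, satisfies (12). Thus $B^*(P)$ is finite.

**Proof of (i).** Suppose a buffer-$B$ scheduler outputs a $Q$-chain.

*Step 1: a polynomial map between eigenvectors.* For an output history ending in $y$, let $\Psi$ be the row vector with entries
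$$\Psi_z(x)=\mathbb E\big[x^{W_t}1_{\{Z_t=z\}}\ \big|\ \text{history}\big].$$
Let $\Psi^{y'}$ be the corresponding vector after one more output $y'$. Conservation of retweets gives
$$\Psi A=\sum_{y'}Q(y,y')\,x_{y'}\Psi^{y'}.\tag{13}$$

Let $\mathcal C$ be the closure of the set of all such pairs $(y,\Psi)$. It is compact, since the coefficients of $\Psi$ form a probability vector of fixed length. By taking limits, each element of $\mathcal C$ has successors $(y',\Psi^{y'})\in\mathcal C$ satisfying (13). Fix one choice of successors for each element.

For $x>0$, let $v(x)$ and $v'(x)$ be the positive right eigenvectors of $A$ and $A'$, each normalized to have sum one. Define
$$\phi_x(y,\Psi)=\Psi(x)v(x)/v'_y(x).$$
By (13), the value of $\phi_x$ at an element is a convex combination of its values at the successors, with the positive weights $Q(y,y')x_{y'}v'_{y'}/(\lambda v'_y)$. So in any nonempty compact set closed under successors, the maximizers of $\phi_x$ form another such set.

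Maximize successively over a countable dense set of $x$ and intersect. On the resulting nonempty set, every $\phi_x$ is constant. Take one element and use its $C$ successors as the rows of a matrix $F$. Then
$$\deg F=B,\qquad F(\mathbf 1)\mathbf 1=\mathbf 1,\qquad F(x)v(x)\text{ is a multiple of }v'(x).\tag{14}$$

*Step 2: a normal form.* Put $R'=Q^{-1}$, $\Omega=X-R$ and $\Omega'=X-R'$. For $v$ near $\mathbf 1$, set $x_z=(Rv)_z/v_z$. Then $\Omega v=0$, so $v$ is a positive eigenvector of $A$ with eigenvalue 1. Hence $\Omega'v'(x)=0$, and (14) gives $\Omega'Fv=0$.

Every polynomial row vector $\psi$ can be written as $\tilde\psi+h\Omega$, where $h$ is a polynomial row vector, $\tilde\psi_z$ does not involve $x_z$, and $\deg\tilde\psi\le\deg\psi$. To obtain this form, repeatedly replace $x_ze_z^{\mathsf T}$ by row $z$ of $R$.

We claim that $\tilde\psi=0$ if $\psi v=0$ for all $v$ near $\mathbf 1$. In that case $\tilde\psi v=0$ is an identity of rational functions of $v$. Suppose $\tilde\psi\ne0$, and let $\tilde\psi_z$ be an entry of maximal degree $n$. Take $v=e_z+\varepsilon u$, where $u_z=0$ and the other coordinates of $u$ are nonzero.

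As $\varepsilon\to0$, the variable $x_z$ stays bounded and $\varepsilon x_y\to R_{yz}/u_y$ for $y\ne z$. So $\varepsilon^n\tilde\psi v$ converges to the top homogeneous part of $\tilde\psi_z$ evaluated at $(R_{yz}/u_y)_{y\ne z}$. Since $R_{yz}\ne0$, this limit is nonzero for generic $u$. The contradiction proves the claim.

Reduce the rows of $F$ to obtain $\tilde F$, of degree $d\le B$. It is nonzero because $\tilde F(\mathbf 1)\mathbf 1=\mathbf 1$. Applying the claim to the rows of $\Omega'\tilde F$ gives a polynomial matrix $E$, also of degree $d$, such that
$$(X-R')\tilde F=E(X-R).\tag{15}$$

*Step 3: the top two degrees.* Subscripts $d$ and $d-1$ will denote homogeneous parts. In degree $d+1$, equation (15) reads $X\tilde F_d=E_dX$. Since $\tilde F_{yz}$ does not involve $x_z$, this forces
$$\tilde F_d=E_d=\operatorname{diag}(\varphi_y),$$
where $\varphi_y$ does not involve $x_y$. In degree $d$, entry $(y,z)$ of (15) gives
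$$\varphi_yR_{yz}-R'_{yz}\varphi_z=x_z(E_{d-1})_{yz}-x_y(\tilde F_{d-1})_{yz}.\tag{16}$$

Choose $i$ and $w$ with $\varphi_i[w]\ne0$. Then $w_i=0$. If $d\le C-3$, there are two further indices $j,k$ with $w_j=w_k=0$. By (16),
$$\varphi_y[w]\,R_{yz}=R'_{yz}\,\varphi_z[w]\qquad\text{for }y,z\in\{i,j,k\}.$$
All three coefficients $\varphi_y[w]$ are therefore nonzero. Multiplying around the triangle, and using that $R'$ is diagonally similar to $R^{\mathsf T}$, we get
$$R_{ij}R_{jk}R_{ki}=R'_{ij}R'_{jk}R'_{ki}=R_{ik}R_{kj}R_{ji}.$$
This contradicts the hypothesis, so $B\ge d\ge C-2$.

Inversion is a diffeomorphism of the invertible matrices with unit row sums, and the off-diagonal entries are free coordinates on that set. The hypotheses exclude the zeros of finitely many nonzero polynomials, so they hold on an open set of full measure.

**Proof of (ii).** Let $J=\mathbf 1\mathbf 1^{\mathsf T}$, $J_0=J-I$ and $S=QJ_0$. Write $\det(tI-A)=\sum_{j=0}^C\kappa_jt^j$. For invertible $P$, define
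$$F=\sum_{j=2}^C\kappa_j\sum_{a+b=j-2}(A')^aSA^b-\kappa_0(A')^{-1}SA^{-1}.\tag{17}$$
Telescoping and the Cayley–Hamilton theorem give
$$A'F-FA=\sum_{j=0}^C\kappa_j\big((A')^{j-1}S-SA^{j-1}\big)=0.$$

The last term of (17), including its sign, equals
$$(-1)^{C-1}\Big(\prod_zx_z\Big)X^{-1}J_0X^{-1}\operatorname{adj}P.$$
It is a polynomial because $J_0$ has zero diagonal. Hence $F$ is homogeneous of degree $C-2$, and its coefficients are polynomials in the entries of $P$ and $Q$. We check the signs of the coefficients in column $z$.

*Monomials containing $x_z$.* At $P=Q=J/C$, put $\bar x=\sum_yx_y/C$. Then $\operatorname{adj}P=0$, the characteristic polynomial is $t^{C-1}(t-\bar x)$, and $A'S=\bar xS$. Thus
$$F=SA^{C-2}=(C-1)\,\bar x^{\,C-3}JX/C.$$
Every monomial of degree $C-2$ containing $x_z$ has a positive coefficient throughout column $z$. This remains true for $P$ near $J/C$.

*Monomials not containing $x_z$.* Set $x_z=0$ in column $z$ of (12). This gives $QXFe_z=0$, so $F_{yz}$ has no such monomials for $y\ne z$.

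For the diagonal entry, the terms of (17) with $b\ge1$ are divisible by $x_z$. In the terms with $b=0$, substitute
$$\sum_{j\ge2}\kappa_j(A')^{j-2}=-\kappa_1(A')^{-1}-\kappa_0(A')^{-2}.$$
The matrix $(A')^{-1}S=X^{-1}J_0$ has zero diagonal, so
$$F_{zz}\big|_{x_z=0}=(-1)^{C-1}\det P\sum_{y\ne z}(R'_{zy}+R_{yz})\prod_{i\ne y,z}x_i.\tag{18}$$

Now take $P_\varepsilon=(J-\varepsilon I)/(C-\varepsilon)$ for a small fixed $\varepsilon>0$. It is its own reversal, its determinant has sign $(-1)^{C-1}$, and its inverse has positive off-diagonal entries. The coefficients in (18) are therefore positive for all $P$ near $P_\varepsilon$.

On a neighborhood of $P_\varepsilon$, the matrix $F$ thus has nonnegative coefficients, which gives $B^*(P)\le C-2$. Intersecting this neighborhood with the open dense set in (i) completes the proof. □

### A.3 Proof of Theorem 3

**(i)** By Theorem 1, the spreader can give the observations the same law under both hypotheses. The two error probabilities then sum to one, and $T\ge1$. This proves the lower bound. Stopping at time 1 with the cheaper constant decision attains it.

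**(ii)** By Theorem 1, there is $x>0$ with $\lambda_{P_0}(x)\ne\lambda_{P_1}(x)$. Divide time into blocks of length $n$. Let $U_j=x^{\#(\text{block }j)}$ for the observed sequence. Under $H_1$, let $U'_j$ be the same quantity before reordering. Since each count changes by at most $2D$, there is a constant $\gamma$, independent of $n$, with
$$\gamma^{-1}U'_j\le U_j\le\gamma U'_j.$$
For a chain with matrix $P_i$, the conditional mean of a block's weight given its past is within a constant factor of $\lambda_{P_i}(x)^n$.

Suppose $\lambda_{P_1}(x)>\lambda_{P_0}(x)$. For a large fixed $n$, there are $h,\eta>0$ such that
$$\mathbb E_0[U_j\mid\text{past}]\le h-\eta,\qquad \mathbb E_1[U'_j/\gamma\mid\text{past of the original chain}]\ge h+\eta.$$
Stop when $\sum_j(U_j-h)$ leaves $(-\tau,\tau)$, and declare misinformation at the upper boundary.

Under $H_0$, this sum has bounded increments and drift at most $-\eta$. Under any rearrangement, it dominates $\sum_j(U'_j/\gamma-h)$, which has bounded increments and drift at least $\eta$. Exponential supermartingales bound both error probabilities by $e^{-s\tau}$ for some fixed $s>0$. Optional stopping at the first time the smaller sum reaches $\tau$ gives $\mathbb E_YT=O(\tau)$, uniformly in $Y$. Taking $\tau=s^{-1}\log(1/c)$ yields $R_D(c)=O(c\log(1/c))$.

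If $\lambda_{P_1}(x)<\lambda_{P_0}(x)$, the same argument applies to the increments $h-U_j\ge h-\gamma U'_j$.

For the lower bound, let the spreader leave the order unchanged. A detector with cost $O(c\log(1/c))$ has type-I and type-II error probabilities $\varepsilon_0,\varepsilon_1=O(c\log(1/c))$. Each log-likelihood increment is at most $\log(1/\alpha)$, where $\alpha$ is the smallest entry of $P_0$ and $P_1$. The data-processing inequality gives
$$\log(1/\alpha)\,\mathbb E_1T\ge(1-\varepsilon_1)\log(1/\varepsilon_0)-\log2\ge(1-o(1))\log(1/c).$$
Thus $R_D(c)=\Omega(c\log(1/c))$. □
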